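# Variable screening for multivariate additive models under pairwise design conditions: a sharp rank threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in a sparse additive model with $J$ responses, $n$ observations and $p$ covariates, when additive relations among the covariates (concurvity) may hold exactly. Beyond bounds on the marginal densities, the covariate distribution need only have bivariate densities of $L^2$-norm at most $\phi$. With at most $q$ active covariates, we show that the rank of a covariate's $J$ component functions has a critical order $q^2\phi^2$. Below a constant multiple of it, two disjoint active sets can generate identical data, provided that $q$ exceeds a constant, $p\ge2q$ and $\phi^2\ge2$. For $r$ above a larger multiple, a polynomial-time procedure, with high probability, selects no inactive covariate and finds every covariate whose $r$th principal variance exceeds an explicit level. This holds for Hölder components of smoothness at least one, jointly sub-Gaussian errors and $\log p\le\sqrt n$. When $J/r$ exceeds a constant and Hölder functions can reach that level, it is minimax optimal over this error class, even with independent covariates.

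*AMS 2020 subject classifications:* primary 62G08; secondary 62H12, 62C20.

*Keywords:* Beamforming; Concurvity; D-optimal design; Multivariate additive models; Variable screening.

## 1. Introduction

We consider the multivariate additive model of Ding, Zhang and Zhang [8]. Each of $J$ subjects yields a response $\mathbf y_j\in\mathbb R^n$, all subjects share the covariates $\mathbf x_k=(x_{1k},\dots,x_{nk})^\top\in[0,1]^n$, and

$$\mathbf y_j=\boldsymbol\mu+f_{1j}(\mathbf x_1)+\cdots+f_{pj}(\mathbf x_p)+\boldsymbol\varepsilon_j,\qquad 1\le j\le J.\tag{1}$$

Write $\mathbf f_k=(f_{k1},\dots,f_{kJ})^\top$. The aim is to find the active set $\nu_0=\{k:\mathbf f_k\not\equiv0\}$, which has at most $q$ elements. In the application of [8], the subjects are drugs and the covariates are gene expression levels. Such covariates are dependent, and a transform of one may be a sum of transforms of others. This is called concurvity (Buja et al. [3]). The beamformers of [8] and of Zhang and Oftadeh [24] pool the subjects in order to suppress interference between covariates. We ask how much interference pooling can overcome.

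The standard theory excludes concurvity by assumption. The analysis in [8] uses an irrepresentability condition, takes $q=O(\log n)$, and needs stationary mixing subjects with $J\gg n^2\log n$. Selection by penalized methods rests on irrepresentability, compatibility or eigenvalue conditions (Huang et al. [12], Meier et al. [16], Obozinski et al. [17], Ravikumar et al. [18]). Marginal screening needs every active covariate to be marginally visible (Fan et al. [11]). Wahl [22] uses exhaustive search and requires a positive angle between the additive spaces of any two disjoint sets of at most $q$ covariates. He points out that without such an angle, different sets of variables can describe almost the same regression function.

Work on sparse linear models goes further in several directions. Coherence conditions are pairwise, but they require the largest correlation between two blocks to be $O(1/q)$, which again excludes concurvity (Eldar et al. [10], Lounici [15]). The recent sup-norm guarantees for arbitrary noise of Chen et al. [6] use a restricted isometry property. Rank-aware methods exploit multiple responses, but need small sets of columns to be linearly independent (Davies and Eldar [7]). Kelner et al. [13] allow a few outlying eigenvalues in the whole design, and Chandrasekaran et al. [5] allow a general design with a random support. Both bound the prediction error. For worst-case designs there are computational obstacles (Zhang et al. [25]).

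In this paper we impose no condition on the joint law of three or more covariates. For $\mathbf f:[0,1]\to\mathbb R^J$, let $\lambda_1(\mathbf f)\ge\lambda_2(\mathbf f)\ge\cdots$ be the eigenvalues of $J^{-1}\int_0^1\mathbf f\mathbf f^\top$. These are the uncentred principal variances of the $J$ curves. For Hölder smoothness $\beta\ge1$, put

$$\rho_r=\frac1n+\frac1r\Big(\frac r{nJ}\Big)^{2\beta/(2\beta+1)}+\frac{\log p}{rnJ}.\tag{2}$$

Suppose that the marginal densities are bounded above and below, that the bivariate densities have $L^2$-norm at most $\phi$, and that the errors are jointly sub-Gaussian. We prove three results.

- If $Cq^2\phi^2\le r\le J$ and $\log p\le\sqrt n$, a polynomial-time procedure returns $\hat\nu_0$ such that $\{k:\lambda_r(\mathbf f_k)\ge C\rho_r\}\subseteq\hat\nu_0\subseteq\nu_0$ with high probability (Theorem 2). Its tuning uses $r$ and the constants in the smoothness, marginal density and error conditions. The effects may be deterministic.
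- If $r\le\min\{J,cq^2\phi^2\}$, selection can be impossible for every $n$, even without noise and with $\lambda_r$ of order $r^{-2\beta-1}$ (Theorem 3). Here $q$ exceeds a constant, $p\ge2q$ and $\phi^2\ge2$.
- If $J\ge Cr$ and $\rho_r\le r^{-2\beta-1}$, the level $\rho_r$ cannot be improved over this error class, even with independent covariates and $q=1$ (Theorem 4).

Thus concurvity can hide about $q^2\phi^2$ principal components of a covariate, and it does not raise the detection level for the later ones. The rank condition is natural for nonparametric random effects. Indeed, [8] assume a nonsingular covariance matrix for all the active spline coefficients. Their design and error conditions and ours are not nested.

Our starting point is classical. Square-integrable bivariate densities make the conditional expectation operators compact, so a fixed set of covariates has only finitely many concurvity directions (Breiman and Friedman [2], Donnell et al. [9]). The difficulty is that these directions depend on the unknown active set, and the signal in them may be arbitrarily large. We retain the forward nulling of [8, 24], but whiten in the space of subjects, using a D-optimal design (Kiefer and Wolfowitz [14]) on marginal filters. The main new step shows that this design puts a quarter of its weight on active covariates not yet nulled, unless the remaining signal is at the noise level outside a few directions.

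Section 2 describes the procedure and Section 3 analyses it. Section 4 contains the lower bounds, Section 5 a discussion, and the Appendix four lemmas.

We write $s_i(A)$ for the $i$th largest singular value, which is zero beyond the rank, and $\|A\|$, $\|A\|_F$ for the spectral and Frobenius norms. We also use the norm $\|A\|_{(m)}=\{\sum_{i\le m}s_i^2(A)\}^{1/2}$. Projectors are orthogonal, and $A\le B$ refers to the semidefinite order. Weyl's inequality states that $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$. It also applies to $\lambda_i^{1/2}(\mathbf f)$, the singular values of the map $a\mapsto a^\top\mathbf f/\sqrt J$ into $L^2[0,1]$. Finally, $\mathbf f(\mathbf x_k)$ is the $n\times J$ matrix with rows $\mathbf f(x_{ik})^\top$.

## 2. Proposed methodology

Let $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_J)$, $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$, $E=(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_J)$ and $b=\lceil\beta\rceil-1$. Let $\mathcal S_\kappa$ consist of the functions on $[0,1]$ that are polynomials of degree at most $b$ on each of $\kappa$ equal cells. Let $P_k$ be the projector onto $V_k=\{u(\mathbf x_k):u\in\mathcal S_\kappa\}$. The procedure has two further inputs, an integer $m\ge1$ and a noise level $\eta>0$.

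### 2.1. SNR indices in the subject space

Given a set $\omega$ of nulled covariates, regress $\mathbf Y$ on $\sum_{k\in\omega}V_k$ by least squares:

$$\mathbf Y=\sum_{k\in\omega}\tilde F_k+R,\qquad P_k\tilde F_k=\tilde F_k,\quad P_kR=0\quad(k\in\omega).$$

The fitted components need not be unique, and any choice will do. Set $\tilde F_k=0$ for $k\notin\omega$.

A *filter at $k$* is a projector $\Pi$ of rank at most $m$ whose range lies in $V_k$. For a $J\times J$ matrix $M\ge\eta^2I$, define

$$\mathrm{SNR}_{k|\omega}(M)=\|P_kRM^{-1/2}\|_{(m)}^2=\max_{\Pi\text{ a filter at }k}\|\Pi RM^{-1/2}\|_F^2 .$$

### 2.2. Construction of the whitening matrix

We use matrices of the form

$$M=\eta^2I+\sum_tw_tR^\top\Pi_tR,\qquad w_t\ge0,\quad\sum_tw_t\le1,$$

where $\Pi_t$ is a filter at a covariate $k_t$. Note that

$$\sum_tw_tM^{-1/2}R^\top\Pi_tRM^{-1/2}=I-\eta^2M^{-1}.\tag{3}$$

Let $N=\operatorname{tr}(I-\eta^2M^{-1})$ and $\bar N=\max\{N,16m\}$. Call $M$ *balanced* if

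$$\max_k\mathrm{SNR}_{k|\omega}(M)\le2\bar N.\tag{4}$$

Start from $M=\eta^2I$. While (4) fails, choose a covariate and a filter attaining the maximum. Give that filter the weight $\alpha=1/(4\bar N)$, and multiply all earlier weights by $1-\alpha$. This is a version of Wynn's algorithm [23] for D-optimal designs.

Once $M$ is balanced, let $\pi_k=\sum_{t:k_t=k}w_t$. A nulled covariate has SNR zero and is never chosen, so $\pi_k=0$ for $k\in\omega$.

### 2.3. Forward nulling procedure

*Initialization:* Set $\omega=\emptyset$ and give each covariate the credit $z_k=0$.

*Stopping rule:* Compute $R$ and a balanced $M$ for the current $\omega$. If $N\le16m$, go to the output step.

*Sequential nulling:* Otherwise replace every $z_k$ by $z_k+\delta\pi_k$, where $\delta=\min_{k:\pi_k>0}(1-z_k)/\pi_k$. Set $\omega=\{k:z_k=1\}$ and return to the stopping rule.

*Output:* Put $\hat F_k=\tilde F_k+P_kR$ for all $k$, and

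$$\hat\nu_0=\{k:s_{36m}(\hat F_k)>3\eta\}.$$

Let $\hat{\mathbf f}_k$ have coordinates in $\mathcal S_\kappa$ and satisfy $\hat{\mathbf f}_k(\mathbf x_k)=\hat F_k$.

Each nulling step enlarges $\omega$. The use of credits is borrowed from the primal–dual method for covering problems (Bar-Yehuda and Even [1]).

## 3. Theoretical analysis

### 3.1. With a fixed design

In this subsection $V_1,\dots,V_p$ may be any subspaces of $\mathbb R^n$, and nothing is random. Define

$$\hat\phi^2=\max_{k\ne l}\operatorname{tr}(P_kP_l).$$

This is the largest sum of squared canonical correlations between two covariates, and it can be computed from the design. We assume the following.

**C0:** $\mathbf Y=\sum_{k\in\nu_0}F_k+H+E^*$, where $|\nu_0|\le q$, $P_kF_k=F_k$, and

$$\operatorname{rank}(H)\le m,\qquad\max_k\|P_kE^*\|_{(m)}\le\eta\sqrt m,\qquad m\ge10^4q^2\hat\phi^2 .$$

Set $F_k=0$ for $k\notin\nu_0$. There is no bound on the size of $F_k$ or of $H$, which may contain hidden factors.

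**Proposition 1.** *The iteration of Section 2.2 reaches a balanced matrix after at most $9J\log(1+\|\mathbf Y\|^2/\eta^2)$ updates.*

**Proof.** An update from $M$ to $M'$ gives $M^{-1/2}M'M^{-1/2}=I-\alpha A_1+\alpha A_2$. Here $A_1=I-\eta^2M^{-1}\ge0$ has trace at most $\bar N$, and $A_2=M^{-1/2}R^\top\Pi RM^{-1/2}\ge0$ has trace larger than $2\bar N$. Since $0<I-\alpha A_1\le I$,

$$\frac{\det M'}{\det M}\ge\det(I-\alpha A_1)\big[1+\alpha\operatorname{tr}\{(I-\alpha A_1)^{-1}A_2\}\big]\ge(1-\alpha\bar N)(1+2\alpha\bar N)=\frac98 .$$

Every iterate satisfies $\eta^2I\le M\le(\eta^2+\|\mathbf Y\|^2)I$, and $1/\log(9/8)<9$. □

Put $\nu=\nu_0\cup\omega$ and $\Delta_l=F_l-\tilde F_l$, which vanishes for $l\notin\nu$. Then

$$R=\sum_{l\in\nu}\Delta_l+H+E^*,\qquad P_kR=\Delta_k+\Xi_k+P_kH+P_kE^*,\tag{5}$$

where $\Xi_k=\sum_{l\in\nu\setminus\{k\}}P_k\Delta_l$ is the interference at covariate $k$. The next proposition shows that, after whitening, removing one small set of directions controls the interference at all covariates at once.

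**Proposition 2.** *Assume C0. Let $|\omega|\le4q$ and let $M$ be balanced. Then there is a subspace $\mathcal U\subseteq\mathbb R^J$ of codimension at most $3m$ whose projector $\Gamma$ satisfies*

$$HM^{-1/2}\Gamma=0,\qquad\max_{1\le k\le p}\|\Xi_kM^{-1/2}\Gamma\|_F^2\le600q^2\hat\phi^2\bar N/m .$$

**Proof.** Let the columns of $U_l$ form an orthonormal basis of $V_l$. Put $U=(U_l)_{l\in\nu}$ and $G=U^\top U$. We have $|\nu|\le5q$ and $\|U_k^\top U_l\|_F^2\le\hat\phi^2$ for $k\neq l$, so $\|G-I\|_F^2\le25q^2\hat\phi^2$. Hence $G$ has at most $100q^2\hat\phi^2\le m$ eigenvalues below $1/2$.

Let $B$ and $Z$ be obtained by stacking, over $l\in\nu$, the matrices

$$B_l=U_l^\top\Delta_lM^{-1/2},\qquad Z_l=U_l^\top(R-E^*)M^{-1/2}.$$

By (5), $GBv=Zv$ whenever $HM^{-1/2}v=0$. By (4), C0 and $\|M^{-1/2}\|\le1/\eta$,

$$\|Z_l\|_{(m)}\le\sqrt{2\bar N}+\sqrt m\le\sqrt{3\bar N}.$$

Separating the $m$ largest eigenvalues of $Z_l^\top Z_l$ gives $Z_l^\top Z_l\le D_l+(3\bar N/m)I$, where $D_l\ge0$ and $\operatorname{tr}D_l\le3\bar N$. With $D=\sum_{l\in\nu}D_l$, we obtain

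$$Z^\top Z\le D+(15q\bar N/m)I,\qquad\operatorname{tr}D\le15q\bar N .$$

Let $\mathcal U$ consist of the vectors $v$ that satisfy three requirements:

- $HM^{-1/2}v=0$;
- $v$ is orthogonal to the $m$ leading eigenvectors of $D$;
- $Bv$ is orthogonal to the eigenvectors of $G$ with eigenvalue below $1/2$.

Each requirement imposes at most $m$ linear constraints. For $v\in\mathcal U$ we have $v^\top Dv\le(15q\bar N/m)\|v\|^2$, and therefore

$$\|Bv\|^2\le4\|GBv\|^2=4\|Zv\|^2\le(120q\bar N/m)\|v\|^2 .$$

Finally, $U_k^\top\Xi_kM^{-1/2}\Gamma=\sum_{l\in\nu\setminus\{k\}}U_k^\top U_lB_l\Gamma$. Its squared Frobenius norm is at most

$$\Big(\sum_{l\in\nu\setminus\{k\}}\|U_k^\top U_l\|_F^2\Big)\|B\Gamma\|^2\le5q\hat\phi^2\cdot120q\bar N/m .\qquad\square$$

**Theorem 1.** *Under C0, the following hold.*

*(i) The procedure stops with $|\omega|\le4q$, after at most $4q$ nulling steps.*

*(ii) There is a projector $\Lambda$ on $\mathbb R^J$, with $\operatorname{rank}(I-\Lambda)\le35m$, such that*

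$$\max_k\|(\hat F_k-F_k-P_kE^*)\Lambda\|_F\le140q\hat\phi\eta .$$

*(iii) We have $\max_ks_{36m}(\hat F_k-F_k)\le3\eta$, and*

$$\{k:s_{72m}(F_k)>6\eta\}\subseteq\hat\nu_0\subseteq\nu_0 .$$

Part (ii) is an oracle property, since $F_k+P_kE^*$ is the least squares estimate when $H$ and all the other components are known. By (i) and Proposition 1, the procedure uses $O[pq\{1+J\log(1+\|\mathbf Y\|^2/\eta^2)\}]$ singular value decompositions and matrix products. This is the sense in which it runs in polynomial time.

**Proof.** (i) Suppose that $|\omega|\le4q$ and that the procedure does not stop, so that $\bar N=N>16m$. We claim that

$$\sum_{k\in\nu_0}\pi_k\ge1/4.\tag{6}$$

Take $\Gamma$ from Proposition 2. By (3),

$$N=\sum_tw_t\|\Pi_tRM^{-1/2}\Gamma\|_F^2+\operatorname{tr}\{(I-\Gamma)(I-\eta^2M^{-1})\}.$$

The last trace is at most $3m\le N/4$. If $k_t\in\nu_0$, the squared norm in the sum is at most $2N$ by (4). If $k_t=k\notin\nu_0$, then also $k\notin\omega$, so $\Delta_k=0$. In this case (5), Proposition 2 and C0 give

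$$\|\Pi_tRM^{-1/2}\Gamma\|_F\le\|\Xi_kM^{-1/2}\Gamma\|_F+\|P_kE^*\|_{(m)}/\eta\le\sqrt{0.06N}+\sqrt m\le\sqrt N/2 .$$

Therefore $N\le2N\sum_{k\in\nu_0}\pi_k+N/4+N/4$, which proves (6).

Since $\sum_k\pi_k\le1$, at least a quarter of the credit issued in such a step goes to $\nu_0$. No credit ever exceeds one. By induction over the steps,

$$|\omega|\le\sum_kz_k\le4\sum_{k\in\nu_0}z_k\le4q$$

throughout. Each step enlarges $\omega$, so (i) follows.

(ii) At termination, $N\le16m=\bar N$. Each eigenvalue of $M$ above $2\eta^2$ contributes more than $1/2$ to $N$, so there are at most $32m$ of them. Let $\mathcal E$ be the span of the other eigenvectors. Let $\Lambda$ project onto $M^{-1/2}(\mathcal U\cap\mathcal E)$, a subspace of $\mathcal E$ whose codimension in $\mathbb R^J$ is at most $35m$. Then

$$M^{1/2}\Lambda=\Gamma M^{1/2}\Lambda,\qquad\|M^{1/2}\Lambda\|^2\le2\eta^2 .$$

Proposition 2 now gives $H\Lambda=0$ and

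$$\|\Xi_k\Lambda\|_F^2\le2\eta^2\|\Xi_kM^{-1/2}\Gamma\|_F^2\le19200q^2\hat\phi^2\eta^2 .$$

By (5), $\hat F_k-F_k-P_kE^*=\Xi_k+P_kH$. This proves (ii).

(iii) By (ii) and C0, $\|(\hat F_k-F_k)\Lambda\|_{(m)}\le2.4\eta\sqrt m$. The $m$th singular value of this matrix is thus at most $3\eta$. Adding $(\hat F_k-F_k)(I-\Lambda)$, which has rank at most $35m$, gives the first assertion. In particular, no $k\notin\nu_0$ is selected. If $k\notin\hat\nu_0$, then

$$s_{72m}(F_k)\le s_{36m}(\hat F_k)+s_{36m}(F_k-\hat F_k)\le6\eta.\qquad\square$$

### 3.2. With a random design

We return to model (1), with $|\nu_0|\le q$ and $q\ge1$. The functions $\mathbf f_k$ are fixed. Random effects independent of $\mathbf X$ are covered by conditioning on them.

**C1:** For some $\beta\ge1$, and for all $k$ and $x,x'\in[0,1]$,

$$\|\mathbf f_k^{(b)}(x)-\mathbf f_k^{(b)}(x')\|\le L\sqrt J\,|x-x'|^{\beta-b}.$$

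**C2:** The rows of $\mathbf X$ are independent and identically distributed. Each covariate has a density with values in $[1/K,K]$. Each pair of distinct covariates has a density $g_{kl}$ with $\iint g_{kl}^2\le\phi^2$.

**C3:** For every $n\times J$ matrix $A$, $\ \mathbb E[\exp\{\operatorname{tr}(A^\top E)\}\mid\mathbf X]\le\exp(\sigma^2\|A\|_F^2/2)$.

Condition C1 holds if each $f_{kj}$ is $\beta$-Hölder with constant $L$. In C2, necessarily $\phi\ge1$, and three covariates need not have a joint density. For example, every Gaussian copula with correlations bounded by $\varrho<1$ in absolute value satisfies C2 with $\phi^2=1/(1-\varrho^2)$, however singular its correlation matrix. Condition C3 allows dependence across both subjects and observations.

From now on, the constants $c$, $C$, $n_0$ and their indexed versions are positive and depend only on $\beta,L,K,\sigma$. Let

$$c_0=\{24K(b+1)^2\}^{-1},\qquad d_*=(nJ/r)^{1/(2\beta+1)}.$$

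The middle term of (2) equals $d_*/(nJ)$.

**Theorem 2.** *There are constants $C_1,C_2,C_3,n_0$ with the following property. Assume C1–C3, $n\ge n_0$, $\log p\le\sqrt n$, and let the integer $r$ satisfy*

$$C_1q^2\phi^2\le r\le J .$$

*Run the procedure with $m=\lfloor r/73\rfloor$, with $\eta^2=C_2nJ\rho_r$, and with $\kappa$ the largest power of two not exceeding $\min\{c_0\sqrt n,d_*\}$. Then, with probability at least $1-2/n$, it makes at most $4q$ nulling steps, and*

$$\{k:\lambda_r(\mathbf f_k)\ge C_3\rho_r\}\subseteq\hat\nu_0\subseteq\nu_0,\qquad\max_k\lambda_r(\hat{\mathbf f}_k-\mathbf f_k)\le C_3\rho_r .$$

Selection is therefore exact if every active covariate reaches the level $C_3\rho_r$. Active covariates that do not reach it cause no false selections and do not mask the others.

**Proof.** Let $\bar\kappa$ be the largest power of two not exceeding $c_0\sqrt n$. Define $\bar V_k$, $\bar P_k$ and an orthonormal basis $\bar U_k$ from $\mathcal S_{\bar\kappa}\supseteq\mathcal S_\kappa$. We work on the events of Lemmas 1 and 2. Put $\bar\phi^2=C_4\phi^2$, with $C_4\geq1$ from Lemma 1. Then

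$$\operatorname{tr}(P_kP_l)\le\operatorname{tr}(P_k\bar P_l)\le\operatorname{tr}(\bar P_k\bar P_l)\le\bar\phi^2\qquad(k\ne l).$$

For large $C_1$ we have $m\ge10^4q^2\bar\phi^2$ and $m\ge r/146$.

Let $\mathbf f_k^\circ$ and $\bar{\mathbf f}_k$ be the piecewise Taylor approximations of $\mathbf f_k$ on $\kappa$ and $\bar\kappa$ cells. By C1, their pointwise errors are at most $L\sqrt J\kappa^{-\beta}$ and $L\sqrt J\bar\kappa^{-\beta}$. Since $\beta\ge1$ and $r\le J$, our choices give

$$\bar\kappa^{-2\beta}\le C/n,\qquad\kappa^{-2\beta}\le Cm\rho_r,\qquad\kappa+\log n\le Cd_* .\tag{7}$$

We verify C0 with $F_k=\mathbf f_k^\circ(\mathbf x_k)$. For $l\in\nu_0$, write $(\bar{\mathbf f}_l-\mathbf f_l^\circ)(\mathbf x_l)=\bar U_lT_l$. Then

$$\|T_l\|_F^2\le\tau^2:=4L^2nJ\kappa^{-2\beta}.$$

Stack the $T_l$ into a matrix $T$, and let $\Theta$ project onto its $m-1$ leading right singular vectors. Then $\|T(I-\Theta)\|^2=s_m^2(T)\le q\tau^2/m$. Put $W=\sum_{l\in\nu_0}\bar U_lT_l$ and

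$$H=\boldsymbol\mu\mathbf 1_J^\top+W\Theta,\qquad E^*=W(I-\Theta)+\sum_{l\in\nu_0}(\mathbf f_l-\bar{\mathbf f}_l)(\mathbf x_l)+E .$$

Then $\mathbf Y=\sum_kF_k+H+E^*$ and $\operatorname{rank}(H)\le m$. Treating the term $l=k$ separately gives

$$\|P_kW(I-\Theta)\|_F\le\tau+(q\bar\phi^2)^{1/2}(q\tau^2/m)^{1/2}\le2\tau .$$

The second term of $E^*$ has squared Frobenius norm at most $q^2L^2nJ\bar\kappa^{-2\beta}\le CmJ$. Hence, by Lemma 2 and (7),

$$\max_k\|P_kE^*\|_{(m)}^2\le C\{nJ\kappa^{-2\beta}+m(\kappa+J)+\log(np)\}\le CmnJ\rho_r .$$

Thus C0 holds for large $C_2$, and Theorem 1 applies.

It remains to pass from matrices to functions. If $\mathbf u$ has coordinates in $\mathcal S_\kappa$, applying Lemma 1(i) to each $a^\top\mathbf u$ gives

$$\lambda_i(\mathbf u)\le2Ks_i^2\{\mathbf u(\mathbf x_k)\}/(nJ).$$

Theorem 1(iii) therefore yields $\lambda_{36m}(\hat{\mathbf f}_k-\mathbf f_k^\circ)\le C\rho_r$ for all $k$, and $\lambda_{72m}(\mathbf f_k^\circ)\le C\rho_r$ for $k\notin\hat\nu_0$. Also,

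$$\lambda_m(\mathbf f_k-\mathbf f_k^\circ)\le L^2\kappa^{-2\beta}/m\le C\rho_r .$$

Since $r\ge73m$, Weyl's inequality completes the proof. □

The next corollary treats random effects as in [8]. It places no restriction on the dependence between the effects of different covariates.

**Corollary 1.** *Fix $\nu_0$, $q$ and $\phi$, and let $r=\lceil C_1q^2\phi^2\rceil$. Let the effects be independent of $\mathbf X$, and suppose that C1–C3 hold conditionally on them. For each $k\in\nu_0$, let $(f_{kj})_{j\ge1}$ be a fixed stationary ergodic sequence in $L^2[0,1]$ with finite second moment. Suppose that its covariance operator has rank at least $r$, for instance infinite rank. Then $\Pr(\hat\nu_0=\nu_0)\to1$ as $n,J\to\infty$ at any relative rate, provided that $\log p\le\sqrt n$.*

**Proof.** The number $\lambda_r(\mathbf f_k)$ is the $r$th eigenvalue of $J^{-1}\sum_jf_{kj}\otimes f_{kj}$. Compress this operator to the span of the $r$ leading eigenfunctions of the covariance operator. By the ergodic theorem, the compression converges almost surely to a positive definite matrix. Hence $\liminf_J\lambda_r(\mathbf f_k)>0$, whereas $\rho_r\to0$. □

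## 4. Lower bounds

Fix the smallest odd integer $h\ge\beta$. Let $\psi(u)=\sin^h(2\pi u)$ on $[0,1]$, with $\psi=0$ elsewhere. For a $d\times J$ matrix $V$ with rows $v_a^\top$, define

$$\mathbf f_V(x)=\sum_{a=1}^d\psi(dx-a+1)\,v_a .$$

The summands are supported on different cells. Also, $\psi^{(b)}$ is Lipschitz and vanishes at $0$ and $1$. Hence, for a constant $c_1$,

$$\mathbf f_V\text{ satisfies C1 if }\max_a\|v_a\|^2\le c_1Jd^{-2\beta},\qquad\lambda_i(\mathbf f_V)=\frac{\|\psi\|_2^2\,s_i^2(V)}{dJ}.\tag{8}$$

For comparison, every $\mathbf f$ satisfying C1 has

$$\lambda_r(\mathbf f)\le Cr^{-2\beta-1}\qquad\text{for }r\ge2(b+1).\tag{9}$$

Indeed, its Taylor approximation on $\lfloor r/\{2(b+1)\}\rfloor$ cells has rank at most $r/2$, and the principal variances of the remainder sum to at most $Cr^{-2\beta}$.

### 4.1. The rank threshold

**Theorem 3.** *There is a constant $c$ with the following property. Let $q\ge2h+3$, $p\ge2q$, $\phi^2\ge2$ and $1\le r\le\min\{J,cq^2\phi^2\}$. Then there exist*

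- *a covariate distribution with uniform marginals that satisfies C2,*
- *a function $\mathbf f$ that satisfies C1, with $\lambda_r(\mathbf f)\ge cr^{-2\beta-1}$, and*
- *disjoint nonempty sets $\nu_1,\nu_2$ of size at most $q$,*

*such that, almost surely and for every $n$,*

$$\sum_{k\in\nu_1}\mathbf f(\mathbf x_k)=\sum_{k\in\nu_2}(-\mathbf f)(\mathbf x_k).$$

*Consequently, even if $E=0$, every selector errs with probability at least $1/2$ under one of these two models.*

**Proof.** Put $\ell=2h+3$. Let $Q$ be the largest multiple of $\ell$ not exceeding $2q$, so that $Q>q$. We generate one row $(x_1,\dots,x_p)$ of the design as follows.

Use a uniformly random permutation to split $\{1,\dots,Q\}$ into ordered groups of size $\ell$. Independently for each group, draw $a$ uniformly from $\{1,\dots,r\}$ and, independently of $a$, draw $(u_1,\dots,u_\ell)$ as in Lemma 3. The $i$th covariate of the group takes the value $(a-1+u_i)/r$. The remaining $p-Q$ covariates are independent and uniform.

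All marginals are uniform. Two given covariates among the first $Q$ share a group with probability $\vartheta=(\ell-1)/(Q-1)\le\ell/q$. On that event their joint density $g_0$ is at most $C_5r$. Otherwise they are independent and uniform. Hence

$$\iint g_{kl}^2=1-\vartheta^2+\vartheta^2\iint g_0^2\le1+C_5\ell^2r/q^2\le\phi^2$$

for small $c$. All other pairs are independent, so C2 holds.

Take $d=r$, and let $V$ have orthogonal rows of squared length $c_1Jr^{-2\beta}$. By (8), $\mathbf f=\mathbf f_V$ has the required properties. Within a group, the values of $\mathbf f$ sum to $v_a\sum_i\psi(u_i)=0$. Thus $\sum_{k\le Q}\mathbf f(x_k)=0$, and we take $\nu_1=\{1,\dots,q\}$ and $\nu_2=\{q+1,\dots,Q\}$. □

By (9), the signal in Theorem 3 has the largest possible order once $r\ge2(b+1)$. The identity holds for every $V$, so it also holds for random effects obtained from a random $V$.

### 4.2. The signal level

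**Theorem 4.** *There are constants $a_0,c,n_0$ with the following property. Let $n\ge n_0$, $p\ge4$, $J\ge a_0r$ and $\rho_r\le r^{-2\beta-1}$. Let the covariates be independent and uniform.*

*(i) For every selector there is a model satisfying C1 and C3, with $|\nu_0|\le1$ and $\lambda_r(\mathbf f_k)\ge c\rho_r$ for $k\in\nu_0$, under which $\Pr(\hat\nu_0\ne\nu_0)\ge1/4$.*

*(ii) For every estimator there is a model satisfying C1, with $|\nu_0|\le1$ and independent $N(0,\sigma^2)$ errors, under which $\max_k\lambda_r(\hat{\mathbf f}_k-\mathbf f_k)\ge c\rho_r$ with probability at least $1/4$.*

**Proof.** Take $\boldsymbol\mu=0$, and take $a_0$ from Lemma 4. Write $\rho_r=\rho'+\rho''$, where $\rho'=(J+d_*)/(nJ)$ and $\rho''=\log p/(rnJ)$. It suffices to prove both claims for each of these two terms.

*The term $\rho'$.* Set

$$(d,J')=\begin{cases}(a_0r,\ J)&\text{if }d_*\le J,\\ (\lceil d_*\rceil,\ a_0r)&\text{if }d_*>J.\end{cases}$$

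The assumption on $\rho_r$ gives $r^{2\beta+1}\le n$. In the second case, $d_*^{2\beta}=nJ/(rd_*)<n$. Hence in both cases

$$\min(d,J')=a_0r,\quad\max(d,J')\ge\max(J,d_*),\quad d^{2\beta+1}J'\le CnJ,\quad d\le C\sqrt n .$$

Let $\Omega$ be a $d\times J'$ matrix of independent uniform signs, independent of $\mathbf X$. Let $\mathbf g_\Omega=\mathbf f_V$, where $V$ is $\gamma\Omega$ padded with zero columns and $\gamma^2=c_2d/n$. For a small $c_2\le\sigma^2/2$, (8) shows that every $\mathbf g_\Omega$ satisfies C1.

Let $\mathcal A$ be the event that none of the $d$ cells contains more than $2n/d$ of the points $x_{i1}$. Then $\Pr(\mathcal A)\ge1-de^{-n/(3d)}\ge0.9$ for large $n$. On $\mathcal A$,

$$\gamma^2\sum_i\psi^2(dx_{i1}-a+1)\le\sigma^2,\qquad1\le a\le d.\tag{10}$$

For (i), consider the model with $\nu_0=\emptyset$ and $E=1_{\mathcal A}\,\mathbf g_\Omega(\mathbf x_1)$. Given $\mathbf X$, the variable $\operatorname{tr}(A^\top E)$ is a linear combination of independent signs. By (10) and the Cauchy–Schwarz inequality, its squared coefficients sum to at most $\sigma^2\|A\|_F^2$. So C3 holds.

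On $\mathcal A$, this model gives the same data as the model with $\nu_0=\{1\}$, $\mathbf f_1=\mathbf g_\Omega$ and $E=0$. By Lemma 4 and (8), $\lambda_r(\mathbf g_\Omega)\ge c\rho'$ with probability at least $0.9$. The error probability under the first model and the largest error probability over these $\Omega$ therefore sum to at least $0.8$. This proves (i) for $\rho'$.

For (ii), let $\mathbf f_1=\mathbf g_\Omega$ and let the errors be Gaussian. Draw $\Omega'$ from the posterior of $\Omega$, independently of $\Omega$ given the data. Given $\mathbf X$, the likelihood factorizes over the entries of $\Omega$. Hence the entries of $\Omega-\Omega'$ are conditionally independent and centred.

On $\mathcal A$, (10) shows that any guess of an entry of $\Omega$ is wrong with probability at least $\Pr\{N(0,1)>1\}>1/8$. The entries of $\Omega-\Omega'$ thus have variance at least $1/2$. By Lemma 4 and (8), for a small $c$,

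$$\Pr\{\lambda_{2r}(\mathbf g_\Omega-\mathbf g_{\Omega'})\ge4c\rho'\}\ge0.8 .$$

On this event, Weyl's inequality shows that at least one of $\lambda_r(\hat{\mathbf f}_1-\mathbf g_\Omega)$ and $\lambda_r(\hat{\mathbf f}_1-\mathbf g_{\Omega'})$ is at least $c\rho'$. These two variables have the same law, so each reaches $c\rho'$ with probability at least $0.4$. This proves (ii) for $\rho'$.

*The term $\rho''$.* Take $d=2r$. Choose $V$ with orthogonal rows of equal length, so that

$$\lambda_1(\mathbf f_V)=\cdots=\lambda_{2r}(\mathbf f_V)=c_3\rho''.$$

Since $\rho''\le r^{-2\beta-1}$, C1 holds for small $c_3$. Consider the $p$ Gaussian models with $\nu_0=\{k\}$ and $\mathbf f_k=\mathbf f_V$. Each has Kullback–Leibler divergence

$$\frac n{2\sigma^2}\int_0^1\|\mathbf f_V\|^2=\frac{c_3\log p}{\sigma^2}$$

from the pure noise model. For $c_3\le\sigma^2/4$, Fano's inequality bounds the average error of any guess of $k$ below by $1-1/4-\log2/\log p\ge1/4$. This proves (i).

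If $\max_l\lambda_r(\hat{\mathbf f}_l-\mathbf f_l)<c_3\rho''/4$, then by Weyl's inequality $k$ is the only index with $\lambda_r(\hat{\mathbf f}_k)>c_3\rho''/4$. So the same bound proves (ii). □

## 5. Discussion and conclusion

Under C1–C3, pooling subjects does more than reduce noise. If the effects of the active covariates have enough principal components above the noise level, the active set can be found in polynomial time. This is so even on designs where the additive decomposition is not unique and the angle condition of [22] fails. The worst-case number of components needed has order $q^2\phi^2$. Theorem 1 concerns arbitrary subspaces, so it also covers B-splines, categorical covariates and grouped multi-response regression.

The results have several limits.

- Covariates with low-rank effects, including linear effects, need not be found. Theorem 3 shows that no uniform guarantee for low-rank effects is possible under C2.
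- By (9), the detection statement in Theorem 2 is informative only if $n\ge cr^{2\beta+1}$. For bounded $\phi$, this allows $q$ up to order $n^{1/(4\beta+2)}$.
- Theorem 4(i) uses errors that are correlated across observations. For independent Gaussian errors we have proved that $\rho_r$ is optimal for estimation, but a lower level may suffice for selection. We have not determined that level.
- The constants are large, and the tuning uses $\beta,L,K$ and $\sigma$. We make no claim about performance on samples as small as the drug data of [8].

## Appendix A

**Lemma 1.** *Assume C2, $\log p\le\sqrt n$ and $n\ge n_0$. With probability at least $1-1/n$:*

*(i) $\sum_iu^2(x_{ik})\ge\{n/(2K)\}\int_0^1u^2$ for all $k$ and all $u\in\mathcal S_{\bar\kappa}$;*

*(ii) $\operatorname{tr}(\bar P_k\bar P_l)\le C_4\phi^2$ for all $k\ne l$.*

**Proof.** (i) We use the matrix Chernoff inequality (Tropp [20]). Consider a sum of independent nonnegative definite $d\times d$ matrices, each of norm at most $\tau$, and suppose that the mean of the sum is at least $\mu I$. Then its smallest eigenvalue is below $\mu/2$ with probability at most $de^{-\mu/(8\tau)}$.

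Fix a covariate and a cell. Let $\xi(x)\in\mathbb R^{b+1}$ list the orthonormal Legendre polynomials of the cell, extended by zero. Then

$$\|\xi(x)\|^2\le(b+1)^2\bar\kappa,\qquad\mathbb E\,\xi(x_{ik})\xi(x_{ik})^\top\ge I/K .$$

By the choice of $c_0$, the failure probability for this cell is at most $(b+1)e^{-3\sqrt n}$. The sum over all $p\bar\kappa$ choices is at most $1/(2n)$ for large $n$.

(ii) The $(i,i')$ entry of $\bar P_k$ vanishes unless $x_{ik}$ and $x_{i'k}$ share a cell. On the event in (i), its diagonal entries are at most $2K(b+1)^2\bar\kappa/n$, and hence so are the absolute values of all its entries. Let $\mathbf n_{kl}$ be the vector of counts in the $\bar\kappa\times\bar\kappa$ contingency table of covariates $k$ and $l$. Then

$$\operatorname{tr}(\bar P_k\bar P_l)\le C(\bar\kappa/n)^2\|\mathbf n_{kl}\|^2 .$$

By the Cauchy–Schwarz inequality, $\|\mathbb E\mathbf n_{kl}\|\le n\phi/\bar\kappa$.

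We next use Talagrand's inequality [19]. Let $\zeta$ be the norm of a centred sum of $n$ independent copies of a random vector. Suppose that this vector has norm at most one and second moment matrix at most $vI$. Then, with probability at least $1-3e^{-t}$,

$$\zeta\le2\mathbb E\zeta+C(\sqrt{nvt}+t).$$

For $\zeta=\|\mathbf n_{kl}-\mathbb E\mathbf n_{kl}\|$, we have $\mathbb E\zeta\le\sqrt n$ and can take $v=K/\bar\kappa\le C/\sqrt n$. With $t=4\sqrt n$, we get $\zeta\le C\sqrt n$ for all pairs, except with probability $3p^2e^{-4\sqrt n}\le1/(2n)$. Thus $(\bar\kappa/n)\|\mathbf n_{kl}\|\le\phi+C$. The claim follows because $\phi\ge1$. □

**Lemma 2.** *Under C3, with probability at least $1-1/n$,*

$$\max_k\|P_kE\|_{(m)}^2\le C\{m(\kappa+J)+\log(np)\}.$$

**Proof.** Condition on $\mathbf X$, and let $d=\dim V_k\le(b+1)\kappa$. The norm $\|P_kE\|_{(m)}$ is the maximum of $\operatorname{tr}\{(U_kA)^\top E\}$ over the $d\times J$ matrices $A$ of rank at most $m$ with $\|A\|_F=1$. This set contains a $1/4$-net of at most $36^{(d+J+1)m}$ points (Candès and Plan [4, Lemma 3.1]).

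The difference between a matrix and its nearest net point is a sum of two matrices, each of rank at most $m$ and Frobenius norm at most $1/4$. So the maximum is at most twice the maximum over the net. By C3, each variable in the latter exceeds $\sigma\sqrt{2t}$ with probability at most $e^{-t}$. Take $t=(d+J+1)m\log36+\log(np)$, and sum over the net and over $k$. □

**Lemma 3.** *Let $\ell=2h+3$. There is a random vector $(u_1,\dots,u_\ell)\in[0,1)^\ell$ with uniform marginals and bivariate densities bounded by a constant $C_5$, such that $\sum_i\psi(u_i)=0$ almost surely.*

**Proof.** Define $\Phi:\mathbb R^\ell\to\mathbb R^{2h}$ by

$$\Phi(\theta)=\Big(\sum_i\cos a\theta_i,\ \sum_i\sin a\theta_i\Big)_{1\le a\le h},$$

and let $\theta_i^0=2\pi i/\ell$. Then $\Phi(\theta^0)=0$. Because $h+1<\ell/2$, the vectors $(\cos a\theta_i^0)_i$ and $(\sin a\theta_i^0)_i$, $1\le a\le h+1$, are nonzero and mutually orthogonal. Hence the derivative of $\Phi$ at $\theta^0$ is onto. For every $\varphi$, its kernel contains the vector $v$ with

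$$v_i=\cos\{(h+1)\theta_i^0+\varphi\}.$$

Since $h+1$ and $\ell$ are coprime, the angles $(h+1)\theta_i^0$ are distinct modulo $2\pi$. We can therefore choose $\varphi$ so that the $v_i$ are distinct.

By the implicit function theorem, there is a smooth curve $\theta(t)$ with $\theta(0)=\theta^0$, $\theta'(0)=v$ and $\Phi\{\theta(t)\}=0$. Choose $t_0>0$ so small that, on $[0,t_0]$, each difference $\theta_i-\theta_{i'}$ with $i\ne i'$ varies by less than $2\pi$ and has derivative bounded away from zero. Let $t$ and $u$ be independent and uniform on $[0,t_0]$ and $[0,1)$. Set

$$u_i=u+\theta_i(t)/(2\pi)\pmod1 .$$

Each $u_i$ is uniform and independent of $t$. Modulo one, $u_{i'}-u_i$ is a function of $t$ with a bounded density. So every pair has a bounded density.

Since $h$ is odd, $\sin^h(2\pi x)$ is a linear combination of $\sin(2\pi ax)$, $1\le a\le h$. Each of these functions sums to zero over the $u_i$, because $\Phi\{\theta(t)\}=0$. □

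**Lemma 4.** *There is an absolute integer $a_0\ge2$ with the following property. Let $W$ be a $d\times J'$ matrix with $\min(d,J')=a_0r$. Suppose that its entries are independent, centred, bounded by $2$ in absolute value, and of variance at least $1/2$. Then $s_{2r}^2(W)\ge\max(d,J')/8$ with probability at least $0.9$.*

**Proof.** Put $d_+=\max(d,J')$. By the spectral norm bound for matrices with independent centred sub-Gaussian entries (Vershynin [21, Theorem 4.4.5]), $\|W\|^2\le Cd_+$ with probability at least $0.95$, for an absolute $C$. By Chebyshev's inequality, $\|W\|_F^2\ge a_0rd_+/4$ with probability at least $1-256/a_0^2$. Finally,

$$\|W\|_F^2\le2r\|W\|^2+a_0r\,s_{2r}^2(W).$$

On these two events, $s_{2r}^2(W)\ge(1/4-2C/a_0)d_+$. Take $a_0$ large. □

## References

[1] R. Bar-Yehuda, S. Even, A linear-time approximation algorithm for the weighted vertex cover problem, J. Algorithms 2 (1981) 198–203.

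[2] L. Breiman, J.H. Friedman, Estimating optimal transformations for multiple regression and correlation, J. Amer. Statist. Assoc. 80 (1985) 580–598.

[3] A. Buja, T. Hastie, R. Tibshirani, Linear smoothers and additive models, Ann. Statist. 17 (1989) 453–510.

[4] E.J. Candès, Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, IEEE Trans. Inform. Theory 57 (2011) 2342–2359.

[5] G. Chandrasekaran, R. Meka, K. Stavropoulos, Sparse linear regression is easy on random supports, 2025, arXiv:2511.06211.

[6] Z. Chen, J. Li, K. Tian, Y. Zhu, Separating oblivious and adaptive models of variable selection, 2026, arXiv:2602.16568.

[7] M.E. Davies, Y.C. Eldar, Rank awareness in joint sparse recovery, IEEE Trans. Inform. Theory 58 (2012) 1135–1146.

[8] H. Ding, J. Zhang, R. Zhang, Nonparametric variable screening for multivariate additive models, J. Multivariate Anal. 192 (2022) 105069.

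[9] D.J. Donnell, A. Buja, W. Stuetzle, Analysis of additive dependencies and concurvities using smallest additive principal components, Ann. Statist. 22 (1994) 1635–1668.

[10] Y.C. Eldar, P. Kuppinger, H. Bölcskei, Block-sparse signals: uncertainty relations and efficient recovery, IEEE Trans. Signal Process. 58 (2010) 3042–3054.

[11] J. Fan, Y. Feng, R. Song, Nonparametric independence screening in sparse ultra-high-dimensional additive models, J. Amer. Statist. Assoc. 106 (2011) 544–557.

[12] J. Huang, J.L. Horowitz, F. Wei, Variable selection in nonparametric additive models, Ann. Statist. 38 (2010) 2282–2313.

[13] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Feature adaptation for sparse linear regression, in: Advances in Neural Information Processing Systems 36, 2023.

[14] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[15] K. Lounici, Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators, Electron. J. Stat. 2 (2008) 90–102.

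[16] L. Meier, S. van de Geer, P. Bühlmann, High-dimensional additive modeling, Ann. Statist. 37 (2009) 3779–3821.

[17] G. Obozinski, M.J. Wainwright, M.I. Jordan, Support union recovery in high-dimensional multivariate regression, Ann. Statist. 39 (2011) 1–47.

[18] P. Ravikumar, J. Lafferty, H. Liu, L. Wasserman, Sparse additive models, J. Roy. Stat. Soc. B 71 (2009) 1009–1030.

[19] M. Talagrand, New concentration inequalities in product spaces, Invent. Math. 126 (1996) 505–563.

[20] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[21] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[22] M. Wahl, Variable selection in high-dimensional additive models based on norms of projections, 2014, arXiv:1406.0052.

[23] H.P. Wynn, The sequential generation of D-optimum experimental designs, Ann. Math. Statist. 41 (1970) 1655–1664.

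[24] J. Zhang, E. Oftadeh, Multivariate variable selection by means of null-beamforming, Electron. J. Stat. 15 (2021) 3428–3477.

[25] Y. Zhang, M.J. Wainwright, M.I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, in: Proceedings of the 27th Conference on Learning Theory, 2014, pp. 921–948.
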